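\documentclass[12pt,reqno]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}

\begin{document}

\title{A Short Proof that Bad Communities\\Can Have High Modularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short proof of a theorem of Kehagias and Pitsoulis
on the modularity function $Q_N$. The theorem provides graphs whose
``natural'' clustering $\bV$ has $2K$ clusters and modularity below
$1-\frac{1}{2K}$, while a balanced clustering $\bU$ has modularity above
$1-\varepsilon$ and Jaccard similarity to $\bV$ below $\varepsilon$. We
derive all three estimates from the inequality
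$\frac1r\leq\sum_k p_k^2\leq\max_k p_k$, valid for every probability vector
$(p_1,\dots,p_r)$. No modularity is evaluated and no expansion or limit is
taken. One argument covers both the disconnected and the connected example,
with explicit parameters. It also shows that, on these graphs, every
clustering of \emph{maximum} modularity has too many clusters and is far
from $\bV$.
\end{abstract}

\section{Introduction\label{sec1}}

This paper concerns the tendency of the \emph{modularity function} $Q_N$
\cite{NG} to reward clusterings with too many clusters. Kehagias and
Pitsoulis \cite{KP} exhibited this tendency on a family of disconnected
graphs and on a family of connected graphs. Their main result
\cite[Theorems 4.3 and 4.6]{KP} says that, given $K\in\mathbb{N}$ and
$0<\varepsilon<\frac{1}{2K}$, each family contains a graph on which:

\begin{enumerate}
\item the natural clustering $\bV$, with $2K$ clusters, has modularity less
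than $1-\frac{1}{2K}$;

\item a balanced clustering $\bU$, made of blocks of consecutive nodes, has
modularity greater than $1-\varepsilon$;

\item the Jaccard similarity of $\bV$ and $\bU$ is less than $\varepsilon$.
\end{enumerate}

\noindent Their proof treats the families separately. Four lemmas express or
bound the modularities by rational functions of the parameters, four Taylor
expansions estimate these functions, and a further count and a limit handle
the Jaccard similarity.

In Section \ref{sec2} we fix the notation. In Section \ref{sec3} we observe
that modularity and Jaccard similarity are governed by the same kind of
quantity: the probability that two random nodes fall in one cluster. To
bound it from below we need only the number of clusters, and to bound it
from above only the largest cluster.

In Section \ref{sec41} we use this observation to prove the theorem for both
families at once, without the computations just listed. In Section
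\ref{sec42}, which is not needed for that proof, we extend the conclusion to
the clusterings of maximum modularity. In Section \ref{sec5} we compare the
argument with earlier work and credit its ingredients.

\section{Preliminaries\label{sec2}}

\begin{enumerate}
\item Every \emph{graph} $\Gamma$ is simple, has node set $\{1,\dots,n\}$
and has $m\geq1$ edges. For a node set $W$ we write $\deg(W)$ for the sum of
the degrees of its nodes.

\item A \emph{clustering} $\bW=\{W_1,\dots,W_r\}$ is a partition of the
nodes into nonempty \emph{clusters}. An edge is \emph{intracluster} if its
ends lie in one cluster and \emph{extracluster} otherwise.

\item Let $Q_f(\bW,\Gamma)\leq1$ be the fraction of edges that are
intracluster. The \emph{modularity} of $\bW$ is
\[
Q_N(\bW,\Gamma)=Q_f(\bW,\Gamma)-Q_0(\bW,\Gamma),\qquad
Q_0(\bW,\Gamma)=\sum_{k}\left(\frac{\deg(W_k)}{2m}\right)^2.
\]

\item Given clusterings $\bV$ and $\bW$, let $a$ be the number of unordered
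pairs of distinct nodes that share a cluster in both, and $b$ the number
that share a cluster in at least one. The \emph{Jaccard similarity} is
$S(\bV,\bW)=a/b$, provided $b>0$.
\end{enumerate}

\section{An Interpretation of Modularity and Jaccard Similarity\label{sec3}}

\subsection{Modularity}

If $p_1,\dots,p_r$ are nonnegative and sum to one, then
\begin{equation}
\frac1r\;\leq\;\sum_{k=1}^r p_k^2\;\leq\;\max_k p_k,\label{eq:key}
\end{equation}
and \emph{the left inequality is strict unless all the $p_k$ are equal}.
Indeed, $\sum_k p_k^2-\frac1r=\sum_k\left(p_k-\frac1r\right)^2$, and
$p_k^2\leq p_k\max_l p_l$.

The middle term of (\ref{eq:key}) is the probability that two independent
random nodes share a cluster, when each falls in the $k$-th cluster with
probability $p_k$. If nodes are drawn in proportion to their degrees, then
$p_k=\deg(W_k)/(2m)$ and this probability is $Q_0(\bW,\Gamma)$.

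\subsection{Jaccard Similarity}

If nodes are drawn uniformly, then $p_k=|W_k|/n$, and the corresponding
probability bounds the Jaccard similarity.

\begin{lemma}
\label{lem:jaccard}If $\bV$ has $r<n$ clusters, then every clustering $\bW$
satisfies
\[
S(\bV,\bW)\leq r\sum_k\left(\frac{|W_k|}{n}\right)^2.
\]
\end{lemma}

\begin{proof}
Count ordered pairs of nodes, including the $n$ pairs $(u,u)$. Then $2a+n$
pairs share a cluster in both clusterings and $2b+n$ in at least one. Using
$a\leq b$ in the first step and (\ref{eq:key}) in the last,
\[
\frac ab\leq\frac{2a+n}{2b+n}\leq\frac{\sum_k|W_k|^2}{\sum_k|V_k|^2}
\leq\frac{\sum_k|W_k|^2}{n^2/r},
\]
as required.
\end{proof}

\section{Bad Clusterings with High Modularity\label{sec4}}

\subsection{The Two Examples\label{sec41}}

We recall the constructions of \cite{KP}. Let $K\geq1$ and $N_1,N_2\geq2$ be
integers and put $n=K(N_1+N_2)$. The \emph{natural clustering}
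$\bV=\{V_1,\dots,V_{2K}\}$ divides $1,\dots,n$ into consecutive intervals of
sizes $N_1,N_2,\dots,N_1,N_2$. The two graphs are the following.

\begin{enumerate}
\item $G_{K,N_1,N_2}$ has the edges $\{u,u+1\}$ that lie within some $V_k$.
It is a disjoint union of $2K$ paths.

\item $H_{K,N_1,N_2}$ has all the edges $\{u,u+1\}$, together with the edges
$\{u,u+2\}$ that lie within some $V_k$. It is connected.
\end{enumerate}

\noindent From now on $\Gamma$ is either of these graphs. We use only that
\emph{no node is isolated and every edge $\{u,v\}$ has $|u-v|\leq2$}. In
particular, all degrees lie between $1$ and $4$, so $n\leq2m\leq4n$.

\begin{lemma}
\label{lem:natural}If $N_2>4N_1$, then $Q_N(\bV,\Gamma)<1-\frac{1}{2K}$.
\end{lemma}

\begin{proof}
Since $\deg(V_1)\leq4N_1<N_2\leq\deg(V_2)$, the strict form of
(\ref{eq:key}) gives $Q_0(\bV,\Gamma)>\frac{1}{2K}$. Also
$Q_f(\bV,\Gamma)\leq1$.
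\end{proof}

For an integer $J$ with $1\leq J\leq n$, put $L=\lfloor n/J\rfloor$. The
\emph{balanced clustering} $\bU_J$ is obtained by cutting the sequence
$1,\dots,n$ after the nodes $L,2L,\dots,JL$. It has $J$ clusters of $L$
nodes, and one more cluster holding the leftover nodes, if there are any.

\begin{lemma}
\label{lem:balanced}If $J^2\leq n$, then
$Q_N(\bU_J,\Gamma)\geq1-\frac{10}{J}$ and $S(\bV,\bU_J)\leq\frac{2K}{J}$.
\end{lemma}

\begin{proof}
Fewer than $J\leq n/J$ nodes are left over, so every cluster of $\bU_J$ has
at most $n/J$ nodes. The bound on $S$ now follows from Lemma
\ref{lem:jaccard} and (\ref{eq:key}).

A cut after node $u$ can be crossed only by $\{u-1,u+1\}$, $\{u,u+1\}$ and
$\{u,u+2\}$, so at most $3J$ edges are extracluster. Every cluster has
degree sum at most $4n/J$. Applying (\ref{eq:key}) to $Q_0$, we get
\begin{equation}
1-Q_N(\bU_J,\Gamma)\leq\frac{3J}{m}+\frac{4n/J}{2m}
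\leq\frac{6J}{n}+\frac4J\leq\frac{10}{J},\label{eq:loss}
\end{equation}
because $2m\geq n\geq J^2$.
\end{proof}

The theorem of Kehagias and Pitsoulis follows, for both of their examples.

\begin{theorem}
\label{thm:main}Let $K\in\mathbb{N}$ and $0<\varepsilon<\frac{1}{2K}$. Then
$N_1,N_2,J\in\mathbb{N}$ can be chosen so that, for both
$\Gamma=G_{K,N_1,N_2}$ and $\Gamma=H_{K,N_1,N_2}$,
\[
Q_N(\bV,\Gamma)<1-\frac{1}{2K}<1-\varepsilon<Q_N(\bU_J,\Gamma)
\qquad\text{and}\qquad S(\bV,\bU_J)<\varepsilon.
\]
\end{theorem}

\begin{proof}
Take any $N_1\geq2$, any $J>\max(10,2K)/\varepsilon$, and any $N_2>4N_1$
with $K(N_1+N_2)\geq J^2$. Apply Lemmas \ref{lem:natural} and
\ref{lem:balanced}.
\end{proof}

The parameters used in \cite{KP} are $N_1\in\{3,6\}$, $J=xK$ and $N_2=x^2K$,
with $x$ sufficiently large. They meet our conditions for every integer
$x>10/\varepsilon$, so the proof applies to the very same graphs and
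clusterings.

The constant $10$ is generous. For these parameters the intermediate
estimate $Q_N(\bU_J,\Gamma)>1-\frac4J$ of \cite{KP} can be recovered by
keeping $m$ in (\ref{eq:loss}). For $H_{K,N_1,N_2}$ the first bound in
(\ref{eq:loss}) is at most $5n/(Jm)$, with $m=2n-4K-1$. For $G_{K,N_1,N_2}$
the constants $3$ and $4$ may be replaced by $1$ and $2$, which gives
$2n/(Jm)$, with $m=n-2K$. Both are below $4/J$ when $x$ is large.

\subsection{Clusterings of Maximum Modularity\label{sec42}}

Theorem \ref{thm:main} does not describe the clusterings that maximize
$Q_N$. It is argued heuristically in \cite[Section 4.1]{KP} that on
$G_{K,N_1,N_2}$ they too should have many more clusters than $\bV$. The
lemmas above confirm this for both families.

\begin{theorem}
\label{thm:opt}Let $J=\lfloor\sqrt n\rfloor$ and let $\bW$ be any clustering
of $\Gamma$ with maximum modularity. Then $\bW$ has at least $J/10$ clusters
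and $S(\bV,\bW)\leq320K/J$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:balanced},
\[
Q_0(\bW,\Gamma)\leq1-Q_N(\bW,\Gamma)\leq1-Q_N(\bU_J,\Gamma)\leq10/J,
\]
so (\ref{eq:key}) shows that $\bW$ has at least $J/10$ clusters. From
$|W_k|\leq\deg(W_k)$ and $2m\leq4n$ we get $|W_k|/n\leq4\deg(W_k)/(2m)$.
Hence Lemma \ref{lem:jaccard} gives
$S(\bV,\bW)\leq2K\cdot16\,Q_0(\bW,\Gamma)\leq320K/J$.
\end{proof}

Thus, when $K$ is fixed and $n$ grows, the number of clusters found by exact
modularity maximization tends to infinity, and the similarity of the result
to the natural clustering tends to zero.

\section{Discussion and Related Work\label{sec5}}

The proof shows how little Theorem \ref{thm:main} depends on the details of
the examples. The threshold $1-\frac{1}{2K}$ is a ceiling for all
clusterings with $2K$ clusters, so there is no need to compute the
modularity of $\bV$. Likewise, the only feature of $\bV$ that enters the
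Jaccard estimate is its number of clusters. All results of Section
\ref{sec4} hold, with the same proofs, for every graph on $\{1,\dots,n\}$
that has no isolated node and whose edges satisfy $|u-v|\leq2$.

The graphs, the clusterings and the statement of Theorem \ref{thm:main} are
due to Kehagias and Pitsoulis \cite{KP}, and theirs is the only earlier
proof of the full statement that we know. We keep two of their steps: the
count of three edges per cut, and the bounding of $S$ by a ratio of numbers
of intracluster pairs. What we add is the passage to ordered pairs, which
turns that ratio into a ratio of sums of squares, and the use of
(\ref{eq:key}) in place of all the remaining computations.

Inequality (\ref{eq:key}) is classical, and both halves are familiar in the
study of modularity. The left half gives the standard bound
$Q_N\leq1-\frac1r$ for $r$ clusters; see \cite[Section 2]{MSsurvey} and
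compare \cite[Section III]{FB}. It also appears as motivation in
\cite[Section 3.3]{KP}, but is not used in the proofs there. Bounding $Q_0$
through the largest cluster is a step in, for example, \cite{LMS,MS}. The
number of intracluster pairs serves as a measure of the granularity of a
clustering in \cite{GHL}, where modularity is related to pair-counting
similarity indices.

That a chain or a cycle attains high modularity when cut into about
$\sqrt n$ pieces goes back to Guimer\`{a}, Sales-Pardo and Amaral \cite{GSA}
and to Brandes et al.\ \cite{Brandes}. More generally, McDiarmid and Skerman
\cite[Theorem 11]{MS} show that a graph of treewidth $t$ and maximum degree
$\Delta$ has a clustering of modularity at least $1-2\sqrt{(t+1)\Delta/m}$.
This applies to both examples, but it requires tree decompositions and
concerns neither the prescribed clustering $\bU_J$ nor the Jaccard
similarity. Closest to Theorem \ref{thm:opt} is the result of Louf,
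McDiarmid and Skerman \cite[Theorem 1.4]{LMS}, which determines when a
clustering of maximum modularity splits a connected component. It already
implies that, for fixed $K$ and $N_1$ and large $N_2$, the long paths of
$G_{K,N_1,N_2}$ are split. None of these results is assumed in our proofs.

\end{document}
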